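# Min max multi-trip drone arc routing on parabolic lines: digitization, the factor 2 and Tarski's exponential function problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Drones; Location arc routing; Multi-trip; Digitization; Existential theory of the reals; Real exponential field

**Abstract.** In the Min Max Multi-Trip drone Location Arc Routing Problem (MM-MT-dLARP), trucks bring drones to launching points, and the drones service lines that they may join and leave anywhere, with minimum makespan. In practice, this continuous problem is solved by digitizing the lines. We study what this or any other method can guarantee. We assume that the lines are segments and parabolic arcs with rational data that meet only at their endpoints, that servicing costs more than deadheading, and that the flight range cannot be exceeded. We show that a mesh can be computed below which every digitization contains a solution within a factor 2 of the continuous optimum. For each $\alpha<2$, there is an instance on which every digitization with algebraic points loses more than a factor $\alpha$. Moreover, approximating the optimum within $\alpha$ is $\exists\mathbb R$-hard. An algorithm achieving this factor, whatever its running time, would yield a decision procedure for the real exponential field, whose existence is an open question of Tarski. When a bound on the number of serviced pieces is part of the input, the problem is decidable if and only if such a procedure exists, even with a single truck.

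## 1. Introduction

A drone that inspects a power line or a pipeline does not have to service it from end to end. It can leave the line at any point, and another flight can resume the work there. Arc routing with drones is therefore a continuous optimization problem, in which the shape of the lines matters.

These problems were introduced by Campbell et al. (2018), who proposed to *digitize* them: finitely many points are selected on each line, and service may start or stop only at these points. The same approach supports the algorithms for several drones with limited range (Campbell et al., 2021, 2022) and for multi-purpose drones (Campbell et al., 2023). Corberán et al. (2025), our starting point, define the MM-MT-dLARP, in which trucks are sent to launching points and each drone can make several flights. They give a polyhedral study and a branch-and-cut algorithm for the digitized problem, and a matheuristic that refines the digitization by inserting midpoints.

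Much less is known about the continuous problems themselves. For collinear segments, Bereg et al. (2024) solve the case of one drone in polynomial time. Díaz-Báñez et al. (2026) prove that the min–max version with two drones is strongly NP-hard and give approximation algorithms for it. NP-hardness, however, does not separate a continuous problem from its digitization. It leaves open whether well-chosen points, or some other integer formulation, always recover the continuous optimum, and even whether an exact algorithm exists.

Such questions have been studied for other geometric problems. Chang et al. (2006) use transcendental number theory to show that shortest paths among discs are computable, and Fekete et al. (2023) find algebraic obstacles to exact lawn mowing tours. The art gallery problem (Abrahamsen et al., 2022) and several packing problems (Abrahamsen et al., 2020) are complete for $\exists\mathbb R$, the class of problems reducible to solving polynomial equations over the reals (see Schaefer et al., 2024). Outside geometry, Isac et al. (2023) show that a verification problem for neural networks is decidable if and only if the theory of the real exponential field is. We are not aware of an earlier $\exists\mathbb R$-hardness result, or of such an equivalence, for a vehicle routing problem.

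We consider networks of segments and parabolic arcs with rational data, in which servicing costs more than deadheading and the range is a hard limit. Our contributions are the following.

- Every digitization finer than a computable mesh is within a factor 2 of the continuous optimum. This gives a finite, though not efficient, 2-approximation algorithm (Theorem 1).
- For every $\alpha<2$, digitization with algebraic points fails to achieve the factor $\alpha$ on some instance. Achieving it by any method is $\exists\mathbb R$-hard, and would answer Tarski's question in the affirmative (Theorem 2). The same applies to mixed integer linear formulations (Corollary 1).
- With a given bound on the number of serviced pieces, the exact problem is decidable if and only if the theory of the real exponential field is decidable (Theorem 3).

The hardness proof represents a real variable by a light ray between two parabolic mirrors. The ray is formed by deadheads of different flights, and the range limits impose equations on the positions of the rays. Computing with mirrors goes back to Reif et al. (1994), and curved boundaries provide the nonlinear constraints in Abrahamsen et al. (2020). Here no law of reflection is given, so we must prove that all other ways of sharing the lines are too expensive.

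Section 2 fixes the model and states the results that we quote. The factor 2 is obtained in Section 3. Section 4 converts systems of equations into instances, Section 5 draws the consequences, and Section 6 concludes.

## 2. The Min Max Multi-Trip drone Location Arc Routing Problem

### 2.1. Flights, solutions and digitizations

An instance has a finite set of *lines* in the plane. Each is a segment or an arc of a parabola, given as $\xi\mapsto a+b\xi+c\xi^2$, $\xi\in[0,1]$, with rational vectors $a,b,c$. Either $c=0\ne b$, or $b$ and $c$ are linearly independent. Two lines meet only at common endpoints.

Deadheading costs the Euclidean distance. Line $e$ has a rational service cost $c^s_e$ greater than its length $|e|$. This cost is distributed in proportion to length, at the *rate* $\rho_e=c^s_e/|e|>1$. There are $D$ launching points $d$ with truck costs $c_{0d}\ge0$, a number $P\le D$ of trucks, and a range $L$. All these data are rational.

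A *piece* is a directed subarc of a line, of positive length. A *flight* consists of a launching point and a finite nonempty sequence of pieces. The drone services the pieces in order and joins them by straight *inner deadheads*, possibly of length zero. Two *outer deadheads* join the first and last pieces to the launching point. The cost of the flight is the sum of its service and deadheading costs.

A finite set of flights *services the lines* if its pieces cover the lines and share at most endpoints. Excluding overlaps loses nothing, since a repeated stretch can be deadheaded for less. Such a set is a *solution* if it uses at most $P$ launching points and every flight costs at most $L$. Its *makespan* is the maximum, over the launching points $d$ used, of $2c_{0d}$ plus the costs of the flights from $d$. We write OPT for the infimum of the makespans.

A *digitization* $X$ is a finite set of points of the lines that includes their endpoints. Its *mesh* is the largest length of a subarc between consecutive points. We write $\mathrm{OPT}_X$ for the least makespan of a solution whose pieces have their endpoints in $X$, or $\infty$ if there is none. This is the discrete problem of Corberán et al. (2025), with no limit on the number of flights and with each required edge charged the service cost of the subarc it replaces.

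An *$\alpha$-approximation algorithm* halts on every feasible instance and returns a rational $t$ with $\mathrm{OPT}\le t\le\alpha\,\mathrm{OPT}$. We place no restriction on its running time.

### 2.2. Equations over the reals

A *bounded system* has finitely many real variables, each restricted to a closed interval with rational endpoints, and finitely many equations. Each equation is either polynomial of degree at most two with rational coefficients, or of the form $y=e^x$. The system is *quadratic* if it has no equation of the second kind.

Let $T_{\exp}$ be the set of first-order sentences true in $(\mathbb R,+,\cdot,<,0,1,\exp)$. Tarski (1951) proved that the theory without $\exp$ is decidable and asked whether $T_{\exp}$ is. The question is open; see Berarducci and Gallinaro (2026) for a recent account. We use two published results.

- **(R1)** (Abrahamsen et al., 2022.) It is $\exists\mathbb R$-complete to decide whether a system of equations $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.
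- **(R2)** (Macintyre and Wilkie, 1996.) $T_{\exp}$ is axiomatized by a recursive set of sentences together with its existential sentences. Hence it is decidable if its existential sentences form a recursively enumerable set.

Both are unconditional. Macintyre and Wilkie also show that the decidability of $T_{\exp}$ follows from Schanuel's conjecture and is equivalent to a weak form of it. Recall that $\mathrm{NP}\subseteq\exists\mathbb R$, and that the inclusion is conjectured to be strict.

## 3. Digitization achieves the factor 2

Fix a feasible instance with $n$ lines. Lengths are computable reals, so we can find rationals $\rho_-,\rho_+$ with $1<\rho_-\le\rho_e\le\rho_+$ for all $e$. The definitions and the triangle inequality give three facts.

- **(F1)** The cost of a flight is its total length plus $\sum_e(\rho_e-1)l_e$, where $l_e$ is the length it services on $e$.
- **(F2)** Dropping a piece, or part of one, does not increase the cost.
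- **(F3)** Moving an endpoint of a piece a distance $\delta$ along its line changes the cost by at most $(\rho_++1)\delta$.

**Proposition 1.** *Given $N$, one can compute a rational $\mu>0$ with the following property. In any solution with at most $N$ flights, each flight of cost $c$ can be either deleted or replaced by two flights from the same launching point, each of cost at most $c-\mu$, so that the lines are still serviced.*

**Proof.** Choose a rational $\lambda_0>0$ such that $N\lambda_0$ is less than the length of every line, and put
$$\theta=\frac{\rho_--1}{4N(\rho_++1)}.$$
One of the $N+1$ intervals $[\theta^{i+1}\lambda_0,\theta^i\lambda_0)$, $0\le i\le N$, contains the serviced length of no flight. Call it $[\theta\lambda,\lambda)$. Delete the flights that service a length less than $\theta\lambda$.

Cut each remaining flight at a point where half of its serviced length has been completed, and join this point to the launching point. In each of the two new flights, a straight deadhead replaces a portion that serviced a length of at least $\lambda/2$. By (F1), both cost at most $c-(\rho_--1)\lambda/2$.

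The deleted flights leave uncovered a length of at most $N\theta\lambda$, so no line is entirely uncovered. Cover each maximal uncovered subarc by extending an adjacent piece. By (F3), this adds at most $(\rho_++1)N\theta\lambda=(\rho_--1)\lambda/4$ to any flight. Thus $\mu=(\rho_--1)\theta^N\lambda_0/4$ works. ♦

The next result needs care because the number of pieces is not bounded in advance.

**Proposition 2.** *Given $N$ and a rational $\tau>0$, one can compute a rational $h>0$ with the following property. Let $X$ have mesh at most $h$. The flights of any solution with at most $N$ flights can be modified or deleted so that they service the lines with all piece endpoints in $X$, keep their launching points, and increase in cost by at most $\tau$ each.*

**Proof.** Remove from both ends of every line a subarc of positive length at most $\tau/(6n(\rho_++1))$, cutting at rational parameters. Call the closed remainder the *core* of the line. The cores are pairwise disjoint.

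We can compute $\delta>0$ such that two core points at distance less than $\delta$ lie on the same core, and the subarc between them is at most $1+\tau/(3L)$ times their distance. Indeed, distances between cores are positive and computable. Moreover, a line $\gamma$ satisfies
$$\gamma(\xi)-\gamma(\xi')=(\xi-\xi')\,\gamma'\!\left(\tfrac{\xi+\xi'}2\right),$$
where $\gamma'$ is affine and never zero.

Drop all service outside the cores. A *run* is a maximal sequence of consecutive pieces of a flight joined by deadheads shorter than $\delta$. A flight has at most $L/\delta+1$ runs. Temporarily let the deadheads within runs follow the core. This adds at most $\tau/3$ to each flight.

Each run is now a walk on a core, whose image is a subarc $J$. Without lengthening the walk, we may assume that it goes from its initial point to one end of $J$, sweeps $J$ to the other end, and then goes to its final point.

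The ends of all these subarcs divide the cores into at most $A=n+2N(L/\delta+1)$ *atoms*. A flight that serviced a positive length of an atom sweeps the whole atom. Redistribute each atom so that every such flight services a single piece of it, of the same total length as before, during a sweep. By (F1), no cost increases. Now straighten the deadheads. There are at most $NA$ pieces.

Extend the outermost pieces to the ends of the lines, at a cost of at most $\tau/3$. Finally, orient each line and move every piece endpoint outside $X$ back to the preceding point of $X$, discarding pieces that vanish. The lines are still serviced. By (F3), the extra cost is at most $2NA(\rho_++1)h$, and we choose $h$ to make this at most $\tau/3$. ♦

**Theorem 1.** *For every feasible instance as in Section 2.1, one can compute a rational $h>0$ such that $\mathrm{OPT}_X\le2\,\mathrm{OPT}$ for every digitization $X$ of mesh at most $h$. Moreover, there is a 2-approximation algorithm.*

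**Proof.** Given $N$, apply Proposition 1, and then Proposition 2 with $2N$ flights and $\tau=\mu/2$. We obtain computable $\mu$ and $h$ with the following property.

(∗) If a solution has at most $N$ flights and makespan $t$, then every digitization of mesh at most $h$ admits a solution with flight costs at most $L-\mu/2$ and makespan at most $2t-\mu/2$.

Let $X_r$ be the digitization at the parameters $\xi\in2^{-r}\mathbb Z$. On $X_r$, only finitely many sets of flights service the lines from at most $P$ launching points, and their costs are computable reals. Search through all $r$, all these sets and all precisions until one set is certified to have every flight cost below $L$. The search stops by (∗). Let $t_0$ be a rational greater than the makespan of this set.

Two flights from the same point, each of cost at most $L/2$, can be concatenated without increasing the makespan. Hence every solution of makespan at most $t_0$ can be reduced to at most $N=P(\lfloor2t_0/L\rfloor+1)$ flights. Take $\mu$ and $h$ for this $N$.

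A digitization has finitely many solutions. Letting $t$ approach OPT in (∗), we see that every digitization of mesh at most $h$ has a solution with flight costs at most $L-\mu/2$ and makespan at most $2\,\mathrm{OPT}-\mu/2$. This proves the first statement.

For the second, take $X_r$ of mesh at most $h$. For each of its finitely many sets of flights, compute rational upper bounds on the flight costs and the makespan, with error at most $\mu/2$. Among the sets whose flight bounds are at most $L$, return the least makespan bound. ♦

## 4. From equations to instances

All curved lines in this section are congruent to the arc $\{(x,x^2/4):1\le x\le2\}$. Its length $\ell$ lies between $1$ and $\sqrt2$. For $u\in[1,2]$ and $c\in\{2,3\}$, define
$$\sigma(u)=\frac1\ell\int_1^u\sqrt{1+x^2/4}\,dx,\qquad \psi_c(u)=c\,\sigma(u)-\frac{u^2}4 .$$

### 4.1. Balanced systems

A variable $u\in[1,2]$ has two *linear terms*, $4u$ and $-4u$, and four *curved terms*,
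$$\psi_2(u)+2u,\qquad -\psi_2(u),\qquad \psi_3(u)+2u,\qquad -\psi_3(u).$$
A *balanced system* has variables $\mathbf u=(u_i)$ in $[1,2]$ and equations $E_k(\mathbf u)=\beta_k$, $k=1,\dots,K$. Each $\beta_k$ is rational, each $E_k$ is a sum of one to five terms, and the following conditions hold.

- **(B1)** The terms of an equation belong to different variables.
- **(B2)** In the whole system, each curved term of $u_i$ occurs exactly once. For some $p_i\ge0$, the term $4u_i$ occurs $p_i$ times and $-4u_i$ occurs $p_i+1$ times.
- **(B3)** $\sum_k\beta_k=0$.

It follows that, for every $\mathbf u$,
$$\sum_{k=1}^K\big(E_k(\mathbf u)-\beta_k\big)=0. \tag{1}$$

**Proposition 3.** *From a bounded system $\Phi$ one can compute a balanced system $\Psi$ and a rational affine map that sends the solution set of $\Psi$ onto that of $\Phi$. If $\Phi$ is quadratic, the computation takes polynomial time.*

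**Proof.** (a) *Exponentials.* For $z\in[5/3,12/5]$ we have $z-1/z\in[1,2]$. The substitution $x=z-1/z$ in the integral gives
$$\ell\big(\sigma(z-1/z)-\sigma(3/2)\big)=\tfrac14\big(z^2-z^{-2}-\tfrac{15}4\big)+\ln(z/2). \tag{2}$$
When we add (2) for $z=5/3$ and $z=12/5$, the logarithms cancel:
$$\ell\big(\sigma(16/15)+\sigma(119/60)-2\sigma(3/2)\big)=\tfrac{121}{960}.$$
The right-hand side is nonzero, so we can treat $\ell$ as a variable in $[1,2]$ determined by this equation.

Suppose that $|x|\le1/6$. Since $e^{1/6}<6/5$, we have $y=e^x$ exactly when $z=2y$ lies in $[5/3,12/5]$ and (2) holds with $x$ in place of $\ln(z/2)$. For a larger interval, obtain $e^x$ from $e^{x/2^r}$ by $r$ squarings. All intermediate quantities have computable bounds. Naming them by new variables, we are left with quadratic equations and equations $y=\sigma(u)$ with $u\in[1,2]$.

(b) *Products.* Rescale all variables to $[1,2]$. Replace each product $uu'$ by $2\bar u^2-(u^2+u'^2)/2$, with a new variable $\bar u=(u+u')/2$. Call the variables present at this stage *primary*. All equations are now linear in the quantities $u$, $u^2$ and $\sigma(u)$.

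For each primary $u$, introduce variables $v,w$ by
$$-\psi_2(u)+4v=5,\qquad -\psi_3(u)+4w=5. \tag{3}$$
They lie in $[1,2]$, because $-1\le\psi_c\le3$. We have
$$\sigma(u)=4(w-v),\qquad u^2=20+32w-48v.$$
After these substitutions, all equations other than (3) are linear.

(c) *Linear equations.* Add a variable $u_0$ with the equation $4u_0=4$. After clearing denominators, padding with multiples of $u_0$ and dividing by a power of two, a linear equation takes the form $V-V'=\beta$. Here $V$ and $V'$ are convex combinations of variables with dyadic weights.

Expand the weights of $V$ in binary, with one summand for each nonzero digit. While there is more than one summand, the smallest weight occurs an even number of times. Replace two summands of this weight, with variables $a$ and $b$, by one of twice the weight. Its variable $\bar u\in[1,2]$ is defined by
$$4a+4b-4\bar u-4\bar u=0.$$
Treat $V'$ in the same way. After polynomially many steps, $V$ and $V'$ are single variables, and the equation reads $4V-4V'=4\beta$.

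(d) *Balancing.* Together with each linear equation, include its negative. For each primary $u$, include
$$(\psi_2(u)+2u)+(\psi_3(u)+2u)-4u-4v-4w=-10,$$
which follows from (3). For every other variable $u$, include the identity
$$(\psi_2(u)+2u)-\psi_2(u)+(\psi_3(u)+2u)-\psi_3(u)-4u=0.$$
Now (B2) and (B3) hold.

To obtain (B1), make five copies of each variable and each equation, indexed by $r\in\mathbb Z_5$. In copy $r$ of an equation, let the $j$th term use copy $r+j$ of its variable. Add the equations $4u^{(r)}-4u^{(r+1)}=0$ for all $u$ and $r$. They force the copies to agree, and (B2) and (B3) are preserved. ♦

### 4.2. The beam of a variable

Fix a balanced system, and put
$$m_i=2p_i+2,\qquad \Delta=\sum_i(4m_i+6),\qquad M=\Delta+2.$$
Consider one variable. Write $m=m_i$ and $Y=4m+4$, so that $Y<M$.

The *beam* of the variable consists of the following disjoint chains, listed from the inside to the outside. A *leg* is a vertical segment that descends from the indicated point to height $-M$.

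- $C_0$ passes through $(-M,-1)$, $(1,-1)$, $(1,\frac14)$, $(2,1)$, $(2,-1)$, $(M,-1)$, and has a leg at each end. Between $(1,\frac14)$ and $(2,1)$ it follows the *lower arc* $y=x^2/4$.
- $H$ joins $F=(0,1)$ to $(-2M,1)$, where it has a leg.
- $C_j$, for $j=1,\dots,m$, joins $(-(j+2)M,4j)$ to $((j+2)M,4j)$, and has a leg at each end.
- $H'$ joins $F'=(0,Y-1)$ to $(-(m+3)M,Y-1)$, where it has a leg.
- $C_{m+1}$ passes through $(-(m+4)M,Y+1)$, $(1,Y+1)$, $(1,Y-\frac14)$, $(2,Y-1)$, $(2,Y+1)$, $((m+4)M,Y+1)$, and has a leg at each end. Between $(1,Y-\frac14)$ and $(2,Y-1)$ it follows the *upper arc* $y=Y-x^2/4$.

Each side of a chain is a line. All sides other than the two arcs are straight and have rate 2. The lower arc has service cost 2 and the upper arc has service cost 3. The foci of the two parabolas are $F$ and $F'$.

We partition the legs into pairs, called *passages*. For $0\le j\le m$, passage $T_j$ consists of the left legs of $C_j$ and $C_{j+1}$ if $j$ is even, and of their right legs if $j$ is odd. Passage $U$ consists of the right leg of $C_0$ and the leg of $H$. Passage $U'$ consists of the right leg of $C_{m+1}$ and the leg of $H'$.

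For $u\in[1,2]$, let
$$s_0=(u,u^2/4),\qquad s_j=(u,4j)\ \ (1\le j\le m),\qquad s_{m+1}=(u,Y-u^2/4).$$
The *standard path* of $T_j$ services $C_j$ from its leg to $s_j$, deadheads to $s_{j+1}$, and services $C_{j+1}$ as far as the end of the other leg of the passage. The standard path of $U$ services $C_0$ from its right leg to $s_0$, deadheads to $F$, and services $H$. That of $U'$ does the same with $C_{m+1}$, $s_{m+1}$, $F'$ and $H'$.

These paths service the beam exactly once. Their deadheads form a light ray from $F$ to $F'$. Since $|s_0-F|=1+u^2/4$, the ray has length $4m+6$ for every $u$. Up to rational additive constants, the paths have the following costs.

| Passage | Cost |
|---|---|
| $T_0$ | $\psi_2(u)+2u$ |
| $U$ | $-\psi_2(u)$ |
| $T_m$ | $\psi_3(u)+2u$ |
| $U'$ | $-\psi_3(u)$ |
| $T_j$, $j$ odd | $-4u$ |
| $T_j$, $j$ even, $0<j<m$ | $4u$ |

By (B2), we can match the passages with the occurrences of the corresponding terms in the system.

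**Proposition 4.** *Cut the beam at a height in $(-M,-1)$ and keep the upper part. For each passage, let a path of pieces and deadheads join the cut points of its two legs. Suppose that the pieces of these paths cover exactly the upper part, without overlapping. Then the deadheads have total length at least $4m+6$. Equality holds only if, up to direction, the paths are the truncated standard paths for a common $u\in[1,2]$.*

**Proof.** We give each path a potential, defined on the chains, that no deadhead can change by more than its length.

For $p\in C_0\cup C_{m+1}$, let $g(p)=\bar x^2/4$, where $\bar x$ is the point of $[1,2]$ nearest to the abscissa of $p$. Then
$$|g(p)-g(q)|<|p-q|\qquad\text{for }p\ne q. \tag{4}$$

*The potentials of the $T_j$.* Define $\eta$ to be $g$ on $C_0$, $1$ on $H$, $4j$ on $C_j$ for $1\le j\le m$, $Y-1$ on $H'$, and $Y-g$ on $C_{m+1}$.

Let $q$ lie on a later chain than $p$, so that $\eta(p)\le\eta(q)$. If $q$ is on a leg, then $|p-q|\ge M>Y$. Otherwise, the heights of the two points satisfy
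$$y(p)\le\eta(p)\le\eta(q)\le y(q).$$
In both cases $\eta(q)-\eta(p)\le|p-q|$. Equality requires that $p$ and $q$ have the same abscissa and that $y=\eta$ at both. On $C_0\cup C_{m+1}$, the latter happens only on the arcs. Together with (4), this shows that $\eta$ is 1-Lipschitz.

Orient the path of $T_j$ from $C_j$ to $C_{j+1}$. Its potential $\eta_j$ is $\eta$ truncated to the interval $[4j,4j+4]$. From start to end, $\eta_j$ increases by $15/4$ if $j\in\{0,m\}$, and by $4$ otherwise. It is constant on every line, except that $\eta_0$ varies on the lower arc and $\eta_m$ on the upper arc.

*The potentials of $U$ and $U'$.* Define $\varphi$ to be $0$ on $H$, $1+g$ on $C_0$, and $2$ on the other chains. We claim that $\varphi$ is 1-Lipschitz, and that $\varphi(p)-\varphi(q)=|p-q|>0$ only if $p$ is on the lower arc and $q=F$.

The other chains are at distance at least 3 from $C_0\cup H$, and pairs within $C_0$ are covered by (4). So let $p\in C_0$ and $q\in H$. There are three cases.

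- If the abscissa of $p$ is less than 1, then $|p-q|\ge2>5/4=\varphi(p)$.
- If it is greater than 2, then $|p-q|>2=\varphi(p)$.
- Otherwise, $F$ is the unique point of $H$ nearest to $p$. On the arc, $|p-F|=\varphi(p)$. As $p$ leaves the arc along either adjacent vertical side, $|p-F|$ increases strictly and $\varphi(p)$ stays constant.

This proves the claim. Along the path of $U$, oriented towards $H$, the potential $\varphi$ decreases by 2. The same argument applies to $U'$, with $C_{m+1}$, $H'$ and $F'$.

*The inequality.* The function $g$ is monotone on the lower arc, with total variation $3/4$. Pieces do not overlap, so service contributes at most $3/4$ to the required changes of potential of $T_0$ and $U$ together. Their deadheads therefore have total length at least $15/4+2-3/4=5$. The same holds for $T_m$ and $U'$. Each of the other $m-1$ paths deadheads at least 4. The sum is $4m+6$.

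*Equality.* In this case, every deadhead changes the potential of its path by exactly its length, in the required direction. Consider the first deadhead of positive length of each path.

- For $U$, it goes from the lower arc to $F$.
- For $T_j$ with $0<j<m$, it goes vertically from the horizontal side of $C_j$ to that of $C_{j+1}$.
- For $T_0$, it leaves $C_0$ by (4). Hence it rises vertically from the lower arc to a point with $\eta\le4$. Since $H$ has no point with abscissa in $[1,2]$, it ends on $C_1$.

In each case the potential has reached its extreme value, so there is no further deadhead of positive length. The same reasoning applies to $U'$ and to the reversed path of $T_m$.

A path cannot turn back along a chain, because pieces do not overlap. Thus each $C_j$ is covered by two stretches that begin at its two ends and meet at a single point. Consecutive meeting points are joined by vertical deadheads, so they all have the same abscissa $u\in[1,2]$. ♦

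### 4.3. The instance

We now connect the beams so that the passages of each equation must be flown together. Fix a rational $\alpha\in[1,2)$.

Place the beams side by side, at distance at least $M$ from each other, using integer horizontal translations. Number all legs $1,\dots,\nu$. Their abscissae $x_j$ differ by at least $M$. The *group* $G_k$ is the set of legs of the passages matched with the terms of $E_k$. Its size $q_k$ belongs to $\{2,4,6,8,10\}$.

Leg $j$ is continued by a *stem* from $(x_j,-M)$ to $(x_j,-M-Z)$, where $Z$ is chosen below, and then by a *tail*. Stems and tails consist of straight lines of rate 2.

*Tails.* Let $W=4\max_j|x_j|$, so that $W\ge4M$. Let $O=(0,y_O)$, with $y_O=-2M-Z-W$. Tail $j$ descends vertically to
$$\big(x_j,\ y_O+W-x_j^2/(4W)\big)$$
and then goes straight to $O$. The bends lie on a parabola with focus $O$, so the tails meet only at $O$. The two sides of tail $j$ have the rational lengths $M+x_j^2/(4W)$ and $W+x_j^2/(4W)$, which do not depend on $Z$.

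Let $S_0$ be the total service cost of the beams and tails. The standard paths of equation $k$, together with the tails of $G_k$, cost $E_k(\mathbf u)+\gamma_k$ for a rational constant $\gamma_k$.

*Stems.* Choose an integer $Q$, and define $B$ and $Z$, by
$$Q>S_0+\Delta+\sum_k|\beta_k+\gamma_k|,\qquad B=2^{\nu+2},\qquad Z=QB.$$
Mark one leg in each group. For an unmarked leg $j$, put $b_j=2^j$ and $r_j=0$. For the marked leg $j$ of $G_k$, put
$$b_j=-\sum_{i\in G_k\setminus\{j\}}b_i,\qquad r_j=-\beta_k-\gamma_k.$$
Note that $\sum_j|b_j|<B$. The stem of $j\in G_k$ is to have service cost
$$w_j=Qa_j+r_j,\qquad\text{where } a_j=120B/q_k+b_j .$$
Thus $\sum_{j\in G_k}w_j=120Z-\beta_k-\gamma_k$, and the required length $w_j/2$ lies between $5Z$ and $31Z$.

To draw the stem, go down 1. Then repeat twenty times: down $\zeta$, right $1/40$, up $\zeta$, right $1/40$. Finally go down $Z-1$ and left 1. The length is $Z+2+40\zeta$, which equals $w_j/2$ for a rational $\zeta\in(0,3Z/4)$. The stem is a simple chain in the strip $x_j\le x\le x_j+1$.

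*Range and launching points.* Put $L=2R+120Z$, with an integer $R$ large enough that
$$4R>\alpha L,\qquad 2R(K+1)>KL. \tag{5}$$
For $k=1,\dots,K$, let
$$\tau_k=\frac1{k+9},\qquad e_k=\frac{(2\tau_k,\,1-\tau_k^2)}{1+\tau_k^2},\qquad d_k=O-Re_k.$$
The launching points are the $d_k$, with zero truck costs. Each is at distance $R$ from $O$.

All lines lie in the cone $|x|\le y-y_O$. Hence every point $p$ of a line satisfies
$$|p-d_k|\ \ge\ R+e_k\cdot(p-O)\ \ge\ R+\tfrac12\big(y(p)-y_O\big). \tag{6}$$
Every such point is also within $31Z+S_0<60Z$ of $O$, and so at distance less than $L/2$ from every $d_k$. The instance is therefore feasible, even from one launching point: service sufficiently short pieces one at a time.

With the least admissible $Q$ and $R$, the construction takes polynomial time.

### 4.4. Solutions with $K$ flights

**Proposition 5.** *If the balanced system has a solution, then the lines can be serviced by $K$ flights of cost $L$, and each of them may start at any of the launching points. Conversely, suppose that at most $K$ flights of cost at most $L$ service the lines. Then they follow the standard paths in the beams, for values $u_i$ that solve the system.*

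**Proof.** For any $\mathbf u$, define the $k$th *standard flight* as follows. It deadheads to $O$. For each passage of equation $k$, it goes up a tail and a stem, follows the standard path, and comes back down to $O$. It then returns to its launching point. Its cost is
$$2R+(120Z-\beta_k-\gamma_k)+(E_k(\mathbf u)+\gamma_k)=L+E_k(\mathbf u)-\beta_k. \tag{7}$$
This proves the first statement. Let $S$ be the total service cost of the instance. Summing (7) and using (1), we get
$$S+2KR+\Delta=KL. \tag{8}$$

For the converse, consider $K'\le K$ flights as in the statement.

(a) *The available slack is $\Delta$.* By (6), every outer deadhead has length at least $R$, so $S\le120K'Z$. By (8), $S=120KZ-\Delta$. Since $\Delta<Z$, we have $K'=K$. Now (8) gives
$$\sum_{\text{inner deadheads}}\text{length}\;+\sum_{\text{outer deadheads}}(\text{length}-R)\;+\sum_{\text{flights}}(L-\text{cost})=\Delta, \tag{9}$$
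and all summands are nonnegative. By (6), each flight starts and ends its service at height at most $y_O+2\Delta<-2M-Z$. In (b) we disregard the outer deadheads.

(b) *Each stem is serviced by a single flight.* The heights met by inner deadheads form a set of measure at most $\Delta<M-1$. We can therefore choose horizontal cuts at heights
$$y^+\in(-M,-1),\qquad y^-\in(-2M-Z,-M-Z)$$
that meet no inner deadhead and no endpoint of a piece.

Between the cuts, the lines form $\nu$ *strands*, each containing one stem. Different strands are at distance at least $M-1>\Delta$. So each maximal stay of a flight between the cuts services only one strand.

Such a stay begins and ends by crossing a cut while servicing, necessarily at an end of that strand. Each end is crossed exactly once by all the flights together. Hence there is exactly one stay for each strand. It goes from one end to the other and services the whole strand.

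(c) *The stems of a flight form a group.* Let $J$ be the set of stems of a flight. By (9),
$$0\le120Z-\sum_{j\in J}w_j\le S_0+\Delta .$$
By the choice of $Q$, the integer $120B-\sum_{j\in J}a_j$ has absolute value less than 1, and so is zero. Each $120B/q_k$ is a multiple of $B$, and $\sum_j|b_j|<B$. It follows that $\sum_{j\in J}b_j=0$.

This last sum equals $\sum\epsilon_j2^j$ over the unmarked legs, where $\epsilon_j$ is the indicator that $j\in J$ minus the indicator that the marked leg of its group is in $J$. Since $\epsilon_j\in\{-1,0,1\}$, the largest nonzero summand would exceed all the others together. Thus all $\epsilon_j$ vanish, and $J$ is a union of groups. Each group contributes $120B$ to $\sum a_j$, so $J$ is a single group.

(d) *The paths are standard.* Above the upper cut, a flight cannot move from one beam to another, because $M>\Delta$. By (B1), a group has either no legs in a given beam or exactly the two legs of one passage. Hence a flight that enters a beam by one leg of a passage leaves it by the other, and Proposition 4 applies to every beam.

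The inner deadheads above the cut therefore have total length at least $\sum_i(4m_i+6)=\Delta$. By (9), equality holds in every beam, and the paths in beam $i$ are standard for some $u_i$.

All other summands in (9) are zero. Thus every flight costs exactly $L$, starts and ends its service at $O$ by (6), and has no inner deadhead of positive length below the upper cut. The flight that crosses this cut on leg $j$ must then service the whole chain between the crossing and $O$. So the flight of group $G_k$ has the cost (7), and $E_k(\mathbf u)=\beta_k$ for every $k$. ♦

## 5. Factors below 2 and exact solution

Given a bounded system $\Phi$, apply Proposition 3 and the construction of Section 4.3. Let $I(\Phi)$ be the instance with all $K$ launching points and $P=K$. Let $I_1(\Phi)$ be the instance with only $d_1$ and $P=1$. Both are feasible.

**Proposition 6.** *If $\Phi$ is solvable, then $I(\Phi)$ has a solution of makespan $L$ and $I_1(\Phi)$ has a solution of makespan $KL$. Otherwise, $\mathrm{OPT}>\alpha L$ in $I(\Phi)$ and $\mathrm{OPT}>KL$ in $I_1(\Phi)$.*

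**Proof.** In the first case, use the $K$ flights of Proposition 5, one for each truck in $I(\Phi)$. In the second case, every solution has at least $K+1$ flights, each of cost at least $2R$. In $I(\Phi)$, some truck makes two of them. Both bounds now follow from (5). ♦

**Proposition 7.** *If the solvable bounded systems form a recursively enumerable set, then $T_{\exp}$ is decidable.*

**Proof.** An existential sentence can be converted effectively into the solvability over $\mathbb R$ of a system of quadratic equations and equations $y=e^x$. To do so, name all subterms by variables and remove negations using the order. Replace $a>0$ by $az^2=1$, with a new variable $z$. Express conjunctions by sums of squares and disjunctions by products, and lower the degree with further variables.

The sentence is true if and only if, for some positive integer $r$, this system has a solution with all variables in $[-r,r]$. Hence the true existential sentences are recursively enumerable, and (R2) applies. ♦

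**Theorem 2.** *Let $1\le\alpha<2$. For the MM-MT-dLARP on segments and parabolic arcs, the following hold.*

*(a) It is $\exists\mathbb R$-hard to distinguish feasible instances with $\mathrm{OPT}\le L$ from those with $\mathrm{OPT}>\alpha L$.*

*(b) If there is an $\alpha$-approximation algorithm, of any running time, then $T_{\exp}$ is decidable.*

*(c) There is a feasible instance such that $\mathrm{OPT}_X>\alpha\,\mathrm{OPT}$ for every digitization $X$ whose points on the straight lines have algebraic coordinates.*

*All three statements hold even if $P=D$, the truck costs are zero, all straight lines have rate 2, and all curved lines are congruent to one fixed arc.*

**Proof.** By increasing $\alpha$, we may assume that it is rational.

(a) The systems in (R1) are quadratic bounded systems, so $I(\Phi)$ is computed in polynomial time. Apply Proposition 6.

(b) By Proposition 6, a bounded system $\Phi$ is solvable exactly when the algorithm returns a value at most $\alpha L$ on $I(\Phi)$. Apply Proposition 7.

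(c) Let $\Phi$ be the system $x=1$, $y=e^x$, with $x,y\in[0,3]$. In $I(\Phi)$ we have $\mathrm{OPT}\le L$. Since $e$ is transcendental and the map in Proposition 3 is rational, every solution of the balanced system has a transcendental coordinate $u_i$.

By Proposition 5, every solution with at most $K$ flights therefore has a piece endpoint with transcendental abscissa on the horizontal side of $C_1$ in some beam. This point is not in $X$. So every solution on $X$ has more than $K$ flights, and $\mathrm{OPT}_X\ge4R>\alpha L$. ♦

Part (c) covers division of the lines into any number of equal parts, as well as any sequence of midpoint insertions. Together with Theorem 1, it shows that the worst-case loss of arbitrarily fine digitization is exactly a factor 2.

**Corollary 1.** *Let $\alpha<2$. Suppose that an algorithm converts every feasible instance as in Section 2.1 into a mixed integer linear minimization problem with rational data, whose optimal value lies in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$. Then $T_{\exp}$ is decidable. If the algorithm runs in polynomial time, then also $\mathrm{NP}=\exists\mathbb R$.*

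**Proof.** The optimal value of such a program is computable, and deciding whether it is at most $\alpha L$ is in NP for rational $\alpha$. Apply Theorem 2(a) and (b). ♦

For exact solution there is a converse.

**Theorem 3.** *For instances as in Section 2.1, the following statements are equivalent.*

*(a) $T_{\exp}$ is decidable.*

*(b) There is an algorithm that, given an instance, a rational $t$ and an integer $N$, decides whether some solution with at most $N$ pieces has makespan at most $t$.*

*(c) The pairs of an instance and a rational $t$ for which some solution, with any number of pieces, has makespan at most $t$ form a recursively enumerable set.*

*The equivalence also holds when the instances are restricted to $P=D=1$. In that case, deciding whether some solution has makespan at most $t$ is still $\exists\mathbb R$-hard.*

**Proof.** (a) ⇒ (b). With at most $N$ pieces, there are finitely many choices for the launching points, the lines and directions of the pieces, their order in the flights, and their order along the lines. For each choice, the only unknowns are the parameters of the piece endpoints.

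Deadhead lengths are algebraic functions of these parameters. Arc length on a parabola is the integral of the square root of a positive quadratic polynomial. It has an explicit expression in square roots and a logarithm, so it is definable with $\exp$, and so are the rates. The existence of the required solution is thus expressed by a sentence that we can write down and decide.

(b) ⇒ (c). Try $N=1,2,\dots$

(c) ⇒ (a). By Proposition 6, $\Phi$ is solvable exactly when $I_1(\Phi)$ has a solution of makespan at most $KL$. Apply Proposition 7.

The last implication uses only instances with $P=D=1$. Applied to the systems in (R1), the same reduction gives the $\exists\mathbb R$-hardness. ♦

**Remark 1.** With one launching point, Proposition 5 concerns the feasibility of the Length Constrained $K$-Drones Rural Postman Problem of Campbell et al. (2021, 2022), with $K$ part of the input. On segments and parabolic arcs, deciding whether $K$ drones suffice is therefore $\exists\mathbb R$-hard, and an algorithm for it would decide $T_{\exp}$.

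**Remark 2.** Both the curved lines and the hard range matter. If all lines are straight, the sentence in the proof of Theorem 3 contains no logarithm, and (b) holds by Tarski (1951). If flights may exceed $L$ by a fixed positive amount, however small, then Proposition 2 gives digitized solutions of makespan at most $\mathrm{OPT}+\varepsilon$ for every $\varepsilon>0$.

## 6. Conclusions

We have compared the MM-MT-dLARP with its digitizations on networks of segments and parabolic arcs, when servicing costs more than deadheading and the range is a hard limit. Digitization guarantees a factor 2, and this factor is tight. Any better guarantee, by any method, is $\exists\mathbb R$-hard and would answer Tarski's exponential function question. We do not claim undecidability: under Schanuel's conjecture, Theorem 3 gives an exact decision algorithm for every prescribed number of pieces.

These are worst-case results. Our instances have exponentially large coordinates, and their best solutions leave no spare range. The results are thus compatible with the good behavior of digitization on the random instances of Corberán et al. (2025).

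Two questions remain open. The first is whether some optimal solution always has a computably bounded number of pieces, which would remove $N$ from Theorem 3(b). The second is whether the $\exists\mathbb R$-hardness persists when the curved lines are circular arcs.

## References

Abrahamsen, M., Adamaszek, A., Miltzow, T., 2022. The art gallery problem is ∃ℝ-complete. J. ACM 69 (1), article 4.

Abrahamsen, M., Miltzow, T., Seiferth, N., 2020. Framework for ∃ℝ-completeness of two-dimensional packing problems. In: Proc. 61st IEEE Symposium on Foundations of Computer Science.

Berarducci, A., Gallinaro, F., 2026. On the elementary theory of the real exponential field. arXiv:2603.08365.

Bereg, S., et al., 2024. Covering segments on a line with drones. Inform. Process. Lett.

Campbell, J.F., Corberán, Á., Plana, I., Sanchis, J.M., 2018. Drone arc routing problems. Networks 72, 543–559.

Campbell, J.F., Corberán, Á., Plana, I., Sanchis, J.M., Segura, P., 2021. Solving the length constrained K-drones rural postman problem. European J. Oper. Res. 292, 60–72.

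Campbell, J.F., Corberán, Á., Plana, I., Sanchis, J.M., Segura, P., 2022. Polyhedral analysis and a new algorithm for the length constrained K-drones rural postman problem. Comput. Optim. Appl. 83, 67–109.

Campbell, J.F., Corberán, Á., Plana, I., Sanchis, J.M., Segura, P., 2023. The multi-purpose K-drones general routing problem. Networks 82, 437–458.

Chang, E.-C., Choi, S.W., Kwon, D., Park, H., Yap, C.K., 2006. Shortest path amidst disc obstacles is computable. Internat. J. Comput. Geom. Appl. 16, 567–590.

Corberán, T., Plana, I., Sanchis, J.M., 2025. The min max multi-trip drone location arc routing problem. Comput. Oper. Res. 174, 106894.

Díaz-Báñez, J.M., Higes, J.M., Kasiuk, A., Ventura, I., 2026. Optimizing line segment inspection with limited-range drones. arXiv:2605.15765.

Fekete, S.P., Krupke, D., Perk, M., Rieck, C., Scheffer, C., 2023. The lawn mowing problem: From algebra to algorithms. arXiv:2307.01092.

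Isac, O., Zohar, Y., Barrett, C., Katz, G., 2023. DNN verification, reachability, and the exponential function problem. arXiv:2305.06064.

Macintyre, A., Wilkie, A.J., 1996. On the decidability of the real exponential field. In: Odifreddi, P. (Ed.), Kreiseliana. A K Peters, pp. 441–467.

Reif, J.H., Tygar, J.D., Yoshida, A., 1994. Computability and complexity of ray tracing. Discrete Comput. Geom. 11, 265–287.

Schaefer, M., Cardinal, J., Miltzow, T., 2024. The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006.

Tarski, A., 1951. A Decision Method for Elementary Algebra and Geometry, second ed. University of California Press.
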